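\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Evaporating memory and the critical point\\ of digital herders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential voting between a correct and a wrong candidate.
Independent voters are correct with probability $q\in(1/2,1)$.
The other voters, a fraction $p\in(0,1)$, are digital herders who follow a
weighted majority: a vote of age $k$ has weight $w(k)$, with $w$ nonincreasing.
For constant weights, Hisakado and Mori found wrong information cascades above
$p_c=1-1/(2q)$. We determine how far evaporation can move this point.
If $\sum_k w(k)=\infty$ and the limit $E=\lim_{x\to\infty}xw(x)/w(\log x)$ of
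Ermakov's convergence test exists, we prove that
\[
p_c=\frac{2q-1}{2q-2/(1+E)} .
\]
Every value $1\le E\le\infty$ occurs.
In particular, with one explicit law, $w(k)=1/(k\log k\log\log k\cdots)$, the
fraction of correct herders tends to one almost surely for all such $p$ and $q$.
Nonsummable power laws, in contrast, do not move the critical point at all.
For all summable nonincreasing weights, we prove that the lower limit of the
fraction of correct votes is almost surely at least $q$.
\end{abstract}

\newpage
\section{Introduction}

A group whose members imitate one another can settle on a wrong choice and never
leave it. Such information cascades \cite{BHW} appear in a simple form in the voting
model of Hisakado and Mori \cite{HM}. There, a fraction $p$ of the voters are
digital herders, who follow the majority of the last $r$ votes. The others vote
independently and are correct with probability $q$. For $r=\infty$, the herders
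are eventually correct if $p<1-1/(2q)$. Above this point, they are eventually wrong
with positive probability.

In their closing remarks, Hisakado and Mori suggest that ants may avoid this
transition because pheromones evaporate, and they compare evaporation with a small
$r$. We take the suggestion literally and give every old vote a weight that
decreases with its age. How much evaporation is needed, and how far can it raise
the critical point?

The closest earlier results concern sharp windows. The transition predicted in
\cite{HM} for finite $r\ge3$ is an effect of the mean field approximation, as its
authors later showed \cite{HM2}. The stationary law for finite $r$ was computed by
Pinsky \cite{Pinsky}. An annealing argument and simulations in \cite{HM2} indicate that a
window $r(t)$ of order $\log t$, with a constant depending on $p$ and $q$, leads to
the good equilibrium. For Bayesian voters, the removal of wrong cascades by rare
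independent voters was studied by Peres, R\'acz, Sly and Stuhl \cite{PRSS}.
Decreasing weights have been studied for P\'olya urns, whose response is linear
rather than digital \cite{HM3,MHN}. Analytic approximations and numerical
calculations there place a transition at the boundary between summable and
nonsummable weights.

For digital herders with power-law weights, we find the same boundary.
For general weights, however, summability is not the whole answer.
Between the summable and the ordinary nonsummable laws lies a family of laws along
which $p_c$ rises continuously from $1-1/(2q)$ to $1$, and we compute $p_c$ exactly
on this family. At its end is a single law, independent of $p$, $q$ and time, under
which the herders are asymptotically correct however large their share $p<1$ is.
The critical point is decided by a hierarchy of time scales, each exponential in the
one before. Such scales are familiar from the majority process of Bramson and
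Kalikow \cite{BK,GGT}, in which each voter uses a window of random length.

Section 2 defines the model and states the results.
Section 3 treats the case $E=\infty$, which includes the nonsummable power laws.
Section 4 finds the lead that a majority needs in order to last, and section 5
deduces the critical point for finite $E$.
Section 6 treats summable weights, and section 7 concludes.
Two technical arguments are given in the appendices.

\section{Model}

Voters $t=1,2,\dots$ choose in turn between the wrong candidate $C_0$ and the
correct candidate $C_1$. We write $X_t=i$ for a vote for $C_i$, and
$Z_t=(X_1+\dots+X_t)/t$. Each voter is, independently, a herder with probability $p$.
Otherwise the voter is an independent, who chooses $C_1$ with probability $q$.
Throughout,
\[
0<p<1,\qquad 1/2<q<1 .
\]
The evaporation law is a nonincreasing function $w:[0,\infty)\to[0,\infty)$ with
$w(1)>0$. Put $w_k=w(k)$ and $W(x)=\sum_{1\le k\le x}w_k$. A herder at time $t$
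votes $\sigma_t=1$ if
\begin{equation}
\sum_{k=1}^{t-1}w_k\,(X_{t-k}-\tfrac12)
\label{field}
\end{equation}
is positive, votes $\sigma_t=0$ if it is negative, and tosses a fair coin if it is
zero. The model of \cite{HM} is the case $w(x)=\one\{x\le r\}$.

With independent uniform variables $U_t$ on $[0,1]$, we can write
\[
X_t=\one\{U_t<a+p\sigma_t\},\qquad a=(1-p)q,\qquad b=a+p .
\]
Almost surely, all limit points of $Z_t$ lie in $[a,b]$.
If $Z_t\to b$, the fraction of correct herders tends to one; this is the good
equilibrium. If $Z_t\to a$, that fraction tends to zero; this is the bad equilibrium.

We say that a positive law $w$ has \emph{index} $E$ if
\begin{equation}
\lim_{x\to\infty}\frac{x\,w(x)}{w(\log x)}=E\in[0,\infty].
\label{index}
\end{equation}
Ermakov's test \cite{Knopp} states that $\sum w_k$ converges if $E<1$ and diverges
if $E>1$.

\begin{theorem}
Suppose that $\sum w_k=\infty$ and that $w$ has index $E\in[1,\infty]$. Put
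\[
g=\frac1{1+E},\qquad p_c=\frac{2q-1}{2(q-g)} .
\]
\begin{itemize}
\item[(i)] If $p<p_c$, then $Z_t\to b$ almost surely.
\item[(ii)] If $p>p_c$, then each of the events $Z_t\to a$ and $Z_t\to b$ has positive
probability. If moreover $E<\infty$, the two probabilities add up to one.
\end{itemize}
\end{theorem}

\begin{theorem}
If $\sum w_k<\infty$, then $\liminf_{t\to\infty}Z_t\ge q$ almost surely.
\end{theorem}

The bound in Theorem 2 is attained for $r=1$ \cite{HM}.
The laws $w(x)=(1+x)^{-\nu}$ with $0\le\nu\le1$ have $E=\infty$.
For each $E\in[1,\infty)$, a law of index $E$ is defined recursively by
\begin{equation}
w(x)=1\quad(0\le x\le E),\qquad w(x)=\frac{E\,w(\log x)}{x}\quad(x>E).
\label{example}
\end{equation}
It is continuous, and it is nonincreasing by induction. For $x\ge E$, its integral
over $[x,e^x]$ is multiplied by $E$ when $x$ is replaced by $e^x$. Hence it is not
summable. More precisely, $W(t)$ has order $E^{\log^*t}$ for $E>1$ and order $\log^*t$
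for $E=1$, where $\log^*t$ is the number of logarithms needed to bring $t$ below $1$.
For $E=1$ we have $w(k)=1/(k\log k\log\log k\cdots)$, where only factors greater
than one are kept, and $p_c=1$.

We shall use Hoeffding's inequality \cite{Hoeffding}: a sum of independent variables
with ranges of lengths $v_k$ exceeds its mean by $x$ with probability at most
$\exp(-2x^2/\sum v_k^2)$. The same bound holds for downward deviations.

\section{Exact critical point for $E=\infty$}

Here we use only
\begin{equation}
W(\log t)=o(W(t)),
\label{fast}
\end{equation}
which holds when $E=\infty$ (Lemma 1 below). Fix $c\in(0,1)$ and let
$\xi_t=\one\{U_t<c\}$. We claim that
\begin{equation}
\frac1{W(t-1)}\sum_{k<t}w_k\xi_{t-k}\longrightarrow c\qquad\text{almost surely.}
\label{lln}
\end{equation}
Let $L=\lfloor\log t\rfloor$. The ages $k\le L$ have total weight $o(W(t))$, and
\[
\sum_{L<k<t}w_k^2\le \frac{W(L)}{L}\,W(t)=o\bigl(W(t)^2/\log t\bigr).
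\]
By Hoeffding's inequality, a deviation $\eps W(t)$ has probability $O(t^{-2})$ for
each $\eps>0$. The Borel--Cantelli lemma gives (\ref{lln}).

If $p<1-1/(2q)$, then $a>1/2$. Take $c=a$. Since $X_t\ge\xi_t$, we have $\sigma_t=1$
for all large $t$, and $Z_t\to b$.

If $p>1-1/(2q)$, then $a<1/2$. Take $c=a$ again. For some $m$, there is a positive
probability that $\sum_{k<t}w_k\xi_{t-k}<W(t-1)/2$ for all $t>m$.
These inequalities survive when $\xi_1,\dots,\xi_m$ are replaced by zeros, and they
then depend only on $(U_t)_{t>m}$. If they hold and the first $m$ voters are
independents who choose $C_0$, then all later herders choose $C_0$.
Thus $Z_t\to a$ with positive probability. Since $1-b<1/2$, the same argument for
$1-X_t$ gives $Z_t\to b$ with positive probability.

\section{Persistence of a majority for $1\le E<\infty$}

In sections 4 and 5, $\sum w_k=\infty$ and $1\le E<\infty$.

The following picture explains the value of $g$; it is not used in the proof.
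Measure the lead of a majority at time $t$ in units of $pW(t)$, and suppose that a
lead $g$ is just enough to last. By time $t$, the independents have produced an
opposing run of length of order $\log t$, which has weight about $W(t)/E$.
The run starts a new majority. The new majority is attacked in turn by much shorter runs,
so it needs a lead $g$ on its own scale. Only the fraction $1-g$ of its weight is
left to cancel the old lead. Hence $g=(1-g)/E$.

\medskip\noindent{\bf (1) Two estimates}

\noindent Let $V(t)=W(t)-W(\log t)$. For a large integer $n$, let
\[
m(n)=\lfloor\kappa\log n\rfloor,\qquad \kappa=\frac1{4|\log(1-b)|},
\]
so that $a^{m(n)}\ge(1-b)^{m(n)}\ge n^{-1/4}$. The next two lemmas are proved in
Appendix A.

\begin{lemma}
We have $W(t)/W(\log t)\to E$; this also holds for $E=\infty$.
For $E<\infty$, we have $V(e^t)/V(t)\to E$. Moreover, for fixed $A\ge1$, uniformly in
$t^{1/A}\le s\le t^A$,
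\[
W(s)=W(t)+o(V(t)),\qquad V(s)\sim V(t),\qquad s\,w(s)=o(V(t)).
\]
\end{lemma}

\begin{lemma}
For large $n$ there is an event $\mathcal G_n$, of probability at least $1-1/n$, on which
\[
\sum_{\ell<k\le\ell'}w_k\bigl(\one\{U_{t-k}<x\}-x\bigr)=o(V(n))
\]
for all $x\in\{a,b,1-b\}$ and $m(n)\le\ell\le\ell'<t\le3n$.
The error bound is deterministic and uniform.
\end{lemma}

If $m(n)\le T\le n$ and $n$ is large, then $n\le(e^T)^{2/\kappa}$. Lemma 1 therefore gives,
uniformly in $T$,
\begin{equation}
W(n)-W(T)\le(E+o(1))V(T),\qquad V(n)=O(V(T)).
\label{level}
\end{equation}
For the second bound we used $V(n)\le W(n)-W(\log T)$.

\medskip\noindent{\bf (2) Threshold chains}

\noindent Put $c_0=a$ and $c_1=1-b$. Thus $c_i$ is the probability of a vote against $C_i$ while
the herders support $C_i$. For $c\in\{c_0,c_1\}$, let $\bar c=1-p-c$ be the other
value. The \emph{$c$-chain with thresholds $\theta_t$} is defined for $t\ge1$ by
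\[
Y_t=\one\{U_t<c+pD_t\},\qquad
D_t=\one\Bigl\{\sum_{k<t}w_kY_{t-k}>\theta_t\Bigr\}.
\]
The rule is increasing in the past, so chains can be compared step by step.
In particular, raising the thresholds lowers the chain. Almost surely,
$1-Y_t=\one\{1-U_t<\bar c+p(1-D_t)\}$. We can therefore compare $1-Y$ with a
$\bar c$-chain driven by the variables $1-U_t$.

\begin{proposition}
Let $u>g$, $\eps>0$ and $c\in\{c_0,c_1\}$. The $c$-chain with thresholds
$(c+pu)W(\max(t,m))$ satisfies
\[
\limsup_{t\to\infty}\frac1t\sum_{s\le t}Y_s\le c+2\eps
\]
with a probability that tends to one as $m\to\infty$.
\end{proposition}

The proof occupies the rest of this section. Since $(1-g)/E=g$, we can choose
$\gamma\in(0,g)$ and then decrease $\eps$ so that
\begin{equation}
p(1-\gamma)/E+3\eps<pu,\qquad 3\eps<p(1-\gamma-\gamma E).
\label{choice}
\end{equation}
Let $B\ge0$ be a constant. It will be chosen last, and \emph{no error term or lower
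bound on $m$ or $n$ in Lemmas 3 and 4 depends on $B$}.

We use two kinds of thresholds. The \emph{escape chain} of length $n$ is the
$c$-chain on $1\le t\le n$ with the constant threshold
\begin{equation}
(c+p\gamma)W(n)-B.
\label{escape}
\end{equation}
Let $d(n)\ge0$ be the least number such that, for both values of $c$, its mean
fraction of ones is at least $c+p-d(n)$. The \emph{persistence chain} with parameter $m$
is the $c$-chain with thresholds $\Theta_c(\max(t,m))$, where
\[
\Theta_c(T)=cW(T)+p(1-\gamma)W(\log T)+3\eps V(T)+B .
\]

\medskip\noindent{\bf (3) From escape to persistence}

\begin{lemma}
Let $m$ be large, $m\le N\le\infty$ and $0\le d\le\eps$. Suppose that $d(n)\le d$ for
all integers $\lceil\log m\rceil\le n\le\lceil\log N\rceil$. Then, for either $c$, with
probability at least $1-2/m$ the persistence chain satisfies
\[
\sum_{s\le t}Y_s\le(c+d+2/\log m)\,t\qquad\text{for all integers }m\le t\le N .
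\]
\end{lemma}

\begin{proof}
Extend $(U_s)$ to all integers and set $Y_s=0$ for $s\le0$.
Let $\delta=d+1/\log m\le2\eps$. For $1\le t\le N$, put
\[
T=\max(t,m),\qquad n=\lceil\log T\rceil,\qquad L=L_t=n^4 .
\]
Then $L\le T/2$, and $L_t$ is nondecreasing in $t$.

Split $(t-L,t]$ into $n^3$ blocks of length $n$. On each block, start a new escape
chain of length $n$, with parameter $\bar c$ and driven by $1-U_s$.
These chains are independent, and each has a mean fraction of ones of at least $1-c-d$.
By Hoeffding's inequality, their overall fraction of ones is at least
$1-c-d-1/n\ge1-c-\delta$, except with probability $e^{-2n}\le T^{-2}$.
Since $\sum_tT^{-2}\le2/m$, we may assume that this holds for every $t\le N$.

We prove by induction on $t$ that
\begin{equation}
\sum_{t-L_t<s\le t}Y_s\le(c+\delta)L_t .
\label{star}
\end{equation}
Assume it for all earlier times. An interval $I$ that ends before $t$ can be cut,
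from the right, into intervals covered by this assumption and a remainder with at
most $L$ positive times. So $\sum_{s\in I}Y_s\le(c+\delta)|I|+L$.
For $s\le t$, summation by parts then gives
\[
\sum_{L<k\le T}w_kY_{s-k}\le(c+\delta)(W(T)-W(L))+Lw_L .
\]
Let $s\ge1$ be the $j$th site of one of the blocks, and put
$S=\sum_{k<j}w_k(1-Y_{s-k})$. Bound $Y_{s-k}$ by $1$ for $j\le k\le L$.
Lemma 1, applied at $\log T$, shows that $W(L)-W(\log T)$ and $Lw_L$ are $o(V(T))$.
Hence
\[
\sum_{k<s}w_kY_{s-k}\le cW(T)+(1-c)W(\log T)+(2\eps+o(1))V(T)-S .
\]
Suppose that $S$ exceeds the threshold $(\bar c+p\gamma)W(n)-B$ of the block chain.
Because $W(n)\ge W(\log T)$ and $1-c-\bar c=p$, the right side is then at most
\[
\Theta_c(T)-(\eps-o(1))V(T).
\]
On the other hand, $T/2\le\max(s,m)\le T$, so the threshold of $Y$ at time $s$ is
$\Theta_c(T)+o(V(T))$. Therefore $D_s=0$.

It follows, site by site, that $1-Y$ dominates the block chain on each block; at sites
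$s\le0$ this is trivial. This proves (\ref{star}). Cutting $[1,t]$ as above gives
$\sum_{s\le t}Y_s\le(c+\delta)t+L_t$. Finally, $L_t\le t/\log m$ for $t\ge m$.
\end{proof}

\noindent{\bf (4) From persistence to escape}

\begin{lemma}
Let $n$ be large, $m=m(n)$ and $0\le d\le\eps$. If $d(n')\le d$ for all
$\lceil\log m\rceil\le n'\le\lceil\log n\rceil$, then $d(n)\le d+3/\log m$.
\end{lemma}

\begin{proof}
Let $Y$ be the escape chain of length $n$ with parameter $c$.
Place consecutive blocks of length $m$ in $(\sqrt n,2\sqrt n\,]$.
Each block has $U_t<c$ throughout with probability at least $n^{-1/4}$.
With probability at least $1-1/n$, some block has this property. Let $\tau$ be
the right end of the first one.

Let $Y'$ be the persistence chain with parameters $\bar c$ and $m$, driven by
$1-U_{\tau+s}$, $s\ge1$. These variables are independent of the past because $\tau$ is
a stopping time. We claim that on $\mathcal G_n$,
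\begin{equation}
1-Y_{\tau+s}\le Y'_s\qquad(1\le s\le n-\tau).
\label{compare}
\end{equation}
Put $T=\max(s,m)$, $\ell=m+s-1\ge T$ and $S=\sum_{k<s}w_k(1-Y_{\tau+s-k})$.
The ages $s,\dots,\ell$ belong to the selected block, where $Y=1$.
For older votes we use $Y_t\ge\one\{U_t<c\}$ and Lemma 2. With Lemma 1 and
(\ref{level}), this gives
\begin{align*}
\sum_{k<\tau+s}w_kY_{\tau+s-k}
&\ge W(\ell)-S+c\bigl(W(\tau+s-1)-W(\ell)\bigr)-o(V(n))\\
&\ge(1-c)W(T)+cW(n)-S-o(V(T)).
\end{align*}
If $S\le\Theta_{\bar c}(T)$, this exceeds the threshold (\ref{escape}) by at least
\begin{align*}
&p(1-\gamma)V(T)-p\gamma\bigl(W(n)-W(T)\bigr)-(3\eps+o(1))V(T)\\
&\qquad\ge\bigl[p(1-\gamma-\gamma E)-3\eps-o(1)\bigr]V(T)>0,
\end{align*}
by (\ref{level}) and (\ref{choice}). Thus $S\le\Theta_{\bar c}(T)$ implies
$D_{\tau+s}=1$, and (\ref{compare}) follows by induction on $s$.

Apply Lemma 3 to $Y'$ with $N=n$. Outside an event of probability $2/m+2/n$, the
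fraction of ones of $Y$ in $(\tau,n]$ is at least $c+p-d-2/\log m$. Hence
\[
d(n)\le d+\frac2{\log m}+\frac2{\sqrt n}+\frac2m+\frac2n\le d+\frac3{\log m}.\qedhere
\]
\end{proof}

\noindent{\bf (5) Induction over all scales}

\noindent Choose $n_0\ge2$ with $(\log n_0)^{-1/2}\le\eps$. Choose $n_1\ge n_0$ so that, for
$n>n_1$, Lemma 4 applies, $\log m(n)\ge n_0$, and
\[
\frac3{\log m(n)}+(\log n)^{-1/2}\le\bigl(\log\lceil\log n\rceil\bigr)^{-1/2}.
\]
Now fix $B>W(n_1)$. We claim that
\begin{equation}
d(n)\le\eps-(\log n)^{-1/2}\qquad(n\ge n_0).
\label{all}
\end{equation}
For $n\le n_1$, the threshold (\ref{escape}) is negative, so $d(n)=0$.
For $n>n_1$, the claim follows by induction from Lemma 4 with
$d=\eps-(\log\lceil\log n\rceil)^{-1/2}$.

By (\ref{all}), Lemma 3 applies with $N=\infty$ and $d=\eps$ for all large $m$.
Since $W(T)\to\infty$, Lemma 1 and (\ref{choice}) give $\Theta_c(T)\le(c+pu)W(T)$ for
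large $T$. The chain in Proposition 1 therefore lies below the persistence chain when
$m$ is large. This proves Proposition 1.

\section{Exact critical point for $1\le E<\infty$}

We return to the votes $X_t$. The leads of the two equilibria are
\[
u_i=\frac{1/2-c_i}{p},\qquad u_0+u_1=1,\qquad u_1>\frac12\ge g .
\]
Since $u_0=(1/2-(1-p)q)/p$, the differences $p-p_c$ and $u_0-g$ have the same sign.
We fix a number $u>g$ below.

\medskip\noindent{\bf (1) A run that decides the future}

\noindent For a time $t\ge0$, the votes up to $t$ contribute
\[
R(\ell)=\sum_{j=1}^tw_{\ell+j}(X_{t+1-j}-\tfrac12)
\]
to the sum (\ref{field}) at time $t+\ell+1$. Put
\[
y_0(\ell)=u_0W(\ell)-R(\ell)/p,\qquad y_1(\ell)=u_1W(\ell)+R(\ell)/p,
\]
so that $y_0+y_1=W$. Given $m$, we say that $t$ \emph{favors} $C_i$ if
$y_i(\ell)>uW(\ell)$ for all $\ell\ge m$. This depends only on the votes up to $t$.

Suppose that $t$ favors $C_i$ and that the next $m$ voters are independents who choose
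$C_i$. Consider time $t+m+s$, and put $\ell=m+s-1$. Let $S$ be the current weight of the
votes against $C_i$ cast after time $t+m$. The sum (\ref{field}), with its sign
reversed if $i=0$, equals
\[
c_iW(\ell)+p\,y_i(\ell)-S>(c_i+pu)W(\max(s,m))-S .
\]
So the votes against $C_i$ after time $t+m$ lie below the $c_i$-chain of
Proposition 1. That chain is driven by the later variables $U$ if $i=0$, and by $1-U$ if $i=1$.
When it satisfies the bound of Proposition 1, the event $F_i$ occurs, where
\[
F_0=\{\limsup Z_t\le a+2\eps\},\qquad F_1=\{\liminf Z_t\ge b-2\eps\}.
\]

\medskip\noindent{\bf (2) Every late time favors some candidate}

\noindent Let $n$ be large, $m=m(n)$ and $n\le t\le2n$. We work on $\mathcal G_n$; all errors
are uniform. For $\ell\ge n$ we have $|R(\ell)|\le W(3n)-W(n)=o(W(n))$. Hence
\begin{equation}
y_i(\ell)=(u_i+o(1))W(\ell)\qquad(\ell\ge n).
\label{far}
\end{equation}
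For $m\le\ell\le n$, monotonicity of the weights gives
\[
\Bigl|R(\ell)-\sum_{\ell<j\le t}w_j(X_{t+1-j}-\tfrac12)\Bigr|
\le W(2\ell)-W(\ell)=o(W(n)).
\]
Let $m\le\ell\le\ell'\le n$. Since $\one\{U_s<a\}\le X_s\le\one\{U_s<b\}$, Lemma 2 shows
that $R(\ell)-R(\ell')$ lies between $-pu_0(W(\ell')-W(\ell))$ and
$pu_1(W(\ell')-W(\ell))$, up to $o(W(n))$. Thus both $y_i$ are almost increasing:
\begin{equation}
y_i(\ell)\le y_i(\ell')+o(W(n))\qquad(m\le\ell\le\ell'\le n).
\label{mono}
\end{equation}
We also have $W(m)/W(n)\to1/E$.

\medskip\noindent(i) $p<p_c$.
Here $u_0<g=(1-g)/E$. Choose $g<u<\min(u_1,1)$ with $(1-u)/E>u_0$.
For $m\le\ell\le n$, (\ref{far}) and (\ref{mono}) give
\[
y_1(\ell)-uW(\ell)=(1-u)W(\ell)-y_0(\ell)\ge\bigl[(1-u)/E-u_0-o(1)\bigr]W(n)>0 .
\]
For $\ell\ge n$, the left side is positive by (\ref{far}). So $t$ favors $C_1$.

\medskip\noindent(ii) $p>p_c$.
Here $g<u_0<u_1<1-g=(1-g)^2/(Eg)$. Choose $g<u<u_0$ with
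\begin{equation}
\frac{(1-u)^2}{Eu}>u_1 .
\label{uchoice}
\end{equation}
Suppose that $t$ favors neither candidate. Then there are $\ell_0,\ell_1\ge m$ with
$y_i(\ell_i)\le uW(\ell_i)$, and both are less than $n$ by (\ref{far}).
Write $\{i,j\}=\{0,1\}$ with $\ell_i\le\ell_j$. By (\ref{far}) and (\ref{mono}),
\begin{align*}
(1-u)W(\ell_i)&\le y_j(\ell_i)\le uW(\ell_j)+o(W(n)),\\
(1-u)W(\ell_j)&\le y_i(\ell_j)\le u_iW(n)+o(W(n)).
\end{align*}
Together with $W(\ell_i)\ge(1/E-o(1))W(n)$, these contradict (\ref{uchoice}).
So $t$ favors at least one candidate.

\medskip\noindent{\bf (3) Proof of Theorem 1}

\noindent Examine the consecutive blocks $(t,t+m]$ in $(n,2n]$. At the start of a block,
select $C_1$ if $t$ favors $C_1$, and select $C_0$ otherwise. Call the block a success if all
its voters are independents who choose the selected candidate. Given the past, this has
probability at least $n^{-1/4}$. Hence a success occurs with probability $1-o(1)$.

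The end of the first success is a stopping time, and on $\mathcal G_n$ the selected
candidate is favored. By part (1) and Proposition 1, we have $P(F_1)\ge1-o(1)$ in case (i)
and $P(F_0\cup F_1)\ge1-o(1)$ in case (ii). These events do not depend on $n$, so their
probabilities are one. Let $\eps\to0$. Almost surely, $Z_t\to b$ in case (i), and $Z_t$
converges to $a$ or $b$ in case (ii).

In case (ii), the time $t=0$ favors both candidates, since $R=0$ and $u<u_0<u_1$.
Part (1), with a large fixed $m$, gives $P(F_0)>0$ and $P(F_1)>0$. Taking $2\eps<p$, we
see that both limits have positive probability. With section 3, this proves Theorem 1.

\section{Summable weights}

In this section we prove Theorem 2. No index is assumed.

\medskip\noindent{\bf (1) Finitely many positive weights}

\noindent Suppose that exactly $w_1,\dots,w_n$ are positive. The last $n$ votes form an
irreducible aperiodic Markov chain, so $Z_t$ converges to its stationary mean.

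Consider the stationary process. Realize each coin toss as a fair choice between copying
and opposing the previous vote. Condition on these choices and on which voters are
herders. Looking back to a run of $n$ independents, we see that $X_0$ is a function $f$ of
finitely many independent votes. Every herder's rule is increasing, because raising one of
the last $n$ votes strictly raises the weighted sum. Every rule also commutes with the
exchange of the candidates. Hence $f$ has both properties.

Let $h(q)=P(f=1)$, so that $h(1/2)=1/2$. For an increasing Boolean function, the
Moore--Shannon inequality \cite{MS} states that $q(1-q)h'(q)\ge h(q)(1-h(q))$.
Thus the log-odds of $h(q)$ grow at least as fast as those of $q$, and $h(q)\ge q$.
The stationary mean is therefore at least $q$.

\medskip\noindent{\bf (2) Infinitely many positive weights}

\noindent The distant past has little weight, but it can decide a close vote. We show that a
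small increase of $q$ compensates for losing every close vote. The method, a comparison of
two derivatives, is that of Aizenman and Grimmett \cite{AG}.

Let $K$ be large and put $\Delta=w_K/4$. Choose $n\ge K$ with $\sum_{k>n}w_k\le\Delta$.
Consider a modified process, with $X_s=0$ for $s\le0$ and
\[
H_t=\sum_{k=1}^nw_k(X_{t-k}-\tfrac12).
\]
Call $t$ \emph{close} if $|H_t|\le\Delta$. If $t$ is not close, a herder follows the sign of
$H_t$. If $t$ is close, a herder votes according to a \emph{switch} $\zeta_t$.
The switches are $0$ for $t\le K$. For $t>K$ they are independent and equal $1$ with
probability $\lambda$. All votes are increasing functions of the switches and of the
independents' votes.

For fixed $N$, let $\Phi(q,\lambda)=P(X_N=1)$. Call a site $j\le N$ \emph{pivotal} if
overwriting $X_j$ by $1$ leads to $X_N=1$, while overwriting it by $0$ leads to $X_N=0$.
Call a switch pivotal if changing it changes $X_N$. Let $I$ and $J$ be the mean numbers of
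pivotal sites and pivotal switches. By Russo's formula \cite{Grimmett}, the derivative of the
probability of an increasing event with respect to a Bernoulli parameter is the mean number
of pivotal variables with that parameter. Thus
\[
\partial_q\Phi=(1-p)I,\qquad\partial_\lambda\Phi=J\le I .
\]
In Appendix B we show that, for each $\eps\in(0,1/2)$, we can choose $K$, independently of
$q$ and $N$, so that
\begin{equation}
J\le\eps I\qquad(\eps\le\lambda\le1-\eps).
\label{JI}
\end{equation}

Increase $\lambda$ from $0$ to $1$. At the same time, decrease $q$ at rate $\eps/(1-p)$ for
$\lambda\in[\eps,1-\eps]$, and at rate $1/(1-p)$ elsewhere. Then $\Phi$ does not increase
along the path, so
\[
\Phi(q,0)\ge\Phi(q',1),\qquad q'=q-\frac{3\eps}{1-p}.
\]
Take $\eps$ so small that $q'>1/2$. After time $K$, the process with $\lambda=1$ dominates
the chain of part (1) with weights $w_1,\dots,w_n$, started from the same state.
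Hence $\liminf_N\Phi(q',1)\ge q'$.

The process with $\lambda=0$ is also an irreducible aperiodic finite Markov chain, and we
have shown that its stationary mean is at least $q'$. It lies below the original process,
because $H_t>\Delta$ forces (\ref{field}) to be positive. Therefore $\liminf Z_t\ge q'$
almost surely. Letting $\eps\to0$ proves Theorem 2.

\section{Concluding Remarks}

For $1/2<q<1$, evaporation acts on digital herders as follows.
\begin{center}
\begin{tabular}{lll}
\hline
weights & bad equilibrium & otherwise, almost surely\\
\hline
$W(\log t)=o(W(t))$ & $p>1-1/(2q)$ & $Z_t\to b$ for $p<p_c$\\
index $1<E<\infty$ & $p>\frac{2q-1}{2q-2/(1+E)}$ & $Z_t\to b$ for $p<p_c$\\
index $1$, nonsummable & never & $Z_t\to b$\\
summable & never & $\liminf Z_t\ge q$\\
\hline
\end{tabular}
\end{center}
The first line is a limit on improvement. The critical point of \cite{HM} is unchanged
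even when the total weight grows like a fixed iterate of the logarithm. The third line is
the largest possible improvement of the critical point: the herders are asymptotically
correct for every $p<1$. The last line confirms, in this model, the suggestion of
\cite{HM} that fast evaporation prevents a permanent wrong majority.

These results concern the limit $t\to\infty$, and we give no rate of convergence.
We have not treated $p=p_c$, the endpoint $q=1$, or nonsummable laws that have no index and
violate (\ref{fast}). For $E=\infty$ and $p>p_c$, we proved that both equilibria occur, but
not that their probabilities add up to one.

\appendix
\def\thesection{Appendix \Alph{section}}

\section{Estimates of the total weight}

\begin{proof}[Proof of Lemma 1]
Let $F(x)=\int_0^xw$. By monotonicity, $W(y)-W(x)$ and $F(y)-F(x)$ differ by at most $w(x)$
for $y\ge x$. Also,
\begin{equation}
F(e^y)-F(e^x)=\int_x^y\frac{e^sw(e^s)}{w(s)}\,w(s)\,ds,
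\label{subst}
\end{equation}
and the fraction tends to $E$ by (\ref{index}). Since $F\to\infty$, we obtain
$W(t)/W(\log t)\to E$, whether $E$ is finite or not.

Let $E<\infty$, $\tilde V(t)=F(t)-F(\log t)$ and $x=\log t$.
By (\ref{subst}), $\tilde V(t)\sim E\tilde V(x)$. Since
$\tilde V(x)\ge(x-\log x)w(x)$, we get $w(\log t)=o(\tilde V(t))$.
Hence $V\sim\tilde V$ and $V(e^t)\sim EV(t)$. Moreover,
\[
t\,w(t)=O(w(\log t))=o(V(t)).
\]
Using (\ref{subst}) again, and then the last bound at $x$,
\[
W(t^2)-W(t)\le w(t)+O\bigl(F(2x)-F(x)\bigr)\le w(t)+O(xw(x))=o(V(t)).
\]
Apply this at $t$ and at $\log t$. We obtain $W(s)=W(t)+o(V(t))$ and $V(s)\sim V(t)$ for
$t\le s\le t^2$. A bounded number of iterations covers $t^{1/A}\le s\le t^A$.
In this range $sw(s)=o(V(s))=o(V(t))$.
\end{proof}

\begin{proof}[Proof of Lemma 2]
Let $L=\lceil\log n\rceil^3$. By Lemma 1, the ages in $(m(n),L]$ have total weight
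$o(V(n))$, and for large $n$,
\[
\sum_{L<k\le3n}w_k^2\le w_L\bigl(W(3n)-W(L)\bigr)\le V(n)^2/L .
\]
By Hoeffding's inequality, the part of a given sum with $k>L$ exceeds $V(n)/\sqrt{\log n}$
in absolute value with probability at most $2\exp(-2(\log n)^2)$.
There are $O(n^3)$ sums, so a union bound finishes the proof.
\end{proof}

\section{Derivation of (\ref{JI})}

Choose $K_0$ with $W(K_0)>\frac34W(\infty)$, and let $K\ge K_0$.
If the last $K_0$ votes agree, then $|H_t|>W(\infty)/4\ge\Delta$.
Thus both values occur among the $K_0$ votes before a close time.

We use the following observation. Take two runs of the process that agree before time $j$,
with $X_j=1$ in the first and $X_j=0$ in the second. Suppose that their later random
variables agree, except that the switches in $(j,j+K]$ are arbitrary.
\emph{Then the first run dominates the second.}
Indeed, by induction, the two values of $H_t$ differ by at least $w_K>2\Delta$ for
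$t\in(j,j+K]$. So a herder who votes $1$ in the second run also does so in the first.
After time $j+K$, monotonicity applies.

An \emph{edge at $t$} is a pair $(\omega^0,\omega^1)$ of configurations of the random
variables up to time $N$ that differ only in $\zeta_t$, where $t>K$, and such that $X_N=i$ in
$\omega^i$. Then $t$ is close, the votes before $t$ agree, and $X_t=i$ in $\omega^i$.
For $\eps\le\lambda\le1-\eps$ and any choice of one endpoint $\omega_e$ of each edge $e$,
\begin{equation}
J=\sum_e\bigl(P(\omega^0)+P(\omega^1)\bigr)\le\frac1\eps\sum_eP(\omega_e).
\label{edges}
\end{equation}
Divide time into consecutive blocks of length $K$. The observation has two consequences for
an edge at $t$.

\medskip\noindent(a) \emph{If $t-K\le j<t$ and $X_j=i$, then the site $j$ is pivotal in
$\omega^i$.}
For $i=0$, overwriting $X_j$ by $1$ in $\omega^0$ gives a run that dominates the run of
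$\omega^1$, and so has $X_N=1$. The case $i=1$ is symmetric.

\medskip\noindent(b) \emph{In at least one endpoint, $\zeta_t$ is the last pivotal switch in its
block.}
Otherwise, changing a later switch of the block would give $X_N=1$ in $\omega^0$, and changing
a later switch of the block would give $X_N=0$ in $\omega^1$.
This contradicts the observation with $j=t$.

\medskip
Fix an integer $M\ge1$, and let $K>2M$. We divide the edges into two kinds.

For an edge of the first kind, both values occur at least $M$ times among
$X_{t-K},\dots,X_{t-1}$. Choose $\omega_e=\omega^i$ as in (b). Assign to $e$ the pairs
$(\omega_e,j)$ with $j$ as in (a); there are at least $M$ of them.
A given pair $(\omega,j)$ is assigned to at most two edges, because $(j,j+K]$ meets at most
two blocks. Since $I$ is the sum of $P(\omega)$ over all pairs $(\omega,j)$ with $j$ pivotal,
these edges contribute at most $2I/M$ to $\sum_eP(\omega_e)$.

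For an edge of the second kind, some value $1-i$ occurs fewer than $M$ times among those $K$
votes. Choose $\omega_e=\omega^i$ and assign pairs in the same way; there are at least $K/2$ of
them. Fix a pair $(\omega,j)$, which determines $i=X_j$. Let $t^*$ be the latest time of an edge
of this kind to which it is assigned. The value $1-i$ occurs at fewer than $M$ sites of $(j,t^*)$.
Every close time in $(j,t^*]$ lies at most $K_0$ steps after $j$ or after one of these sites.
So the pair is assigned to at most $MK_0$ edges. These edges contribute at most $2MK_0I/K$.

By (\ref{edges}),
\[
J\le\frac1\eps\Bigl(\frac2M+\frac{2MK_0}{K}\Bigr)I .
\]
Choosing first $M$ and then $K$ large gives (\ref{JI}).

\end{document}
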